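# A Short Proof of the Criterion for Existence of Uniformly Consistent Classifiers

Claude

*Autonomous unpublished manuscript*

***Abstract*— Let $X$ be an observation with distribution $\mu$ on a separable metric space $E$, and let $p(X)$ be the conditional probability that its class is 1. Kazakeviciute, Kazakevicius, and Olivo showed that $p$ can be estimated consistently, uniformly over a class $P$, exactly when $P$ is totally bounded in $L^1(E,\mu)$, and that one histogram estimate serves all such pairs $(\mu,P)$. We derive the whole theorem from two elementary inequalities between the estimation error and the distance from $p$ to a finite set of step functions. One is a variance bound, and the other is the triangle inequality followed by a change of measure. They also show that, for every $P$, the histogram is asymptotically minimax up to a factor of 2.**

***Index Terms*— Classification, histogram estimate, measure of noncompactness, total boundedness, uniform consistency.**

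## I. Introduction

In binary classification one observes a random element $X$ of a separable metric space $E$ and has to predict its class $Y\in\{0,1\}$. The model is specified by the distribution $\mu$ of $X$ and by the function $p(x)=\mathsf P(Y=1\mid X=x)$, which belongs to the set $P_{\max}$ of Borel functions $E\to[0;1]$. We fix an arbitrary $\mu$, write $\mathsf P_p$ and $\mathsf E_p$ for probability and expectation under $(\mu,p)$, and put $\|f\|=\int|f|\,\mathrm d\mu$.

An *estimate* $\hat p_n(x)$ is a jointly measurable function of $x$ and of a training set $(X_1,Y_1),\dots,(X_n,Y_n)$ of independent copies of $(X,Y)$. As in [1], its values lie in $[0;1]$.

*Definition 1:* Let $\varnothing\ne P\subset P_{\max}$. We say that $\hat p_n$ is *$(\mu\times P)$-uniformly consistent* if $\sup_{p\in P}\mathsf P_p(|\hat p_n(X)-p(X)|>\varepsilon)\to0$ for every $\varepsilon>0$.

Since $\varepsilon\mathbf 1_{\{t>\varepsilon\}}\le t\le\varepsilon+\mathbf 1_{\{t>\varepsilon\}}$ for $t\in[0;1]$, and $X$ is independent of the training set, this is the same as

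$$\sup_{p\in P}\mathsf E_p\|\hat p_n-p\|\to0. \tag{1}$$

The main result of Kazakeviciute, Kazakevicius, and Olivo [1, Th. 4] says that (1) is attainable only if $P$ is totally bounded in $L^1(E,\mu)$, and that a histogram which uses neither $\mu$ nor $P$ then attains it. Their proof of sufficiency uses convergence of conditional expectations, conditions on the set of observations in each cell, bounds the probability of sparsely occupied cells, and gains uniformity by passing to subsequences. For necessity they invoke a theorem of Yatracos [2], which builds on the work of Le Cam and Schwartz [3].

The shortest earlier route to necessity that we know comes from learning theory. Benedek and Itai [4] proved the criterion for $\{0,1\}$-valued $p$. Hu, Peale, and Reingold [5] extended their lower bound to $[0;1]$-valued $p$, for a family of distances that includes $L^1$. These are packing arguments: one selects a separated subset of $P$, turns the estimate into a rule that identifies its members, bounds the success probability of that rule by counting the $2^n$ labelings of the sample, and passes from packings to covers. Hopkins, Kane, Lovett, and Mahajan [6] likewise run a learner on all labelings, and obtain a random cover. The learners constructed in these papers depend on the class, so they do not give the assertion about the histogram.

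Our proof takes the factor $2^n$ from [4]–[6], but inserts it directly into the triangle inequality, so that the other steps become unnecessary. For the histogram we borrow the familiar idea of comparing a cell count with its mean (see [7, Ch. 9] and [8, Ch. 23]). We apply it around an arbitrary step function instead of the conditional expectation of $p$. One quantity then controls both directions of the theorem.

Section II introduces this quantity and states the two inequalities. Section III contains the theorem of [1] and a quantitative form of it, and Section IV compares the proofs. The arguments in the Appendices use only basic measure theory.

## II. Relationship Between Estimation and Approximation by Step Functions

As in [1], let $\mathcal P_1,\mathcal P_2,\dots$ be finite Borel partitions of $E$, each refining the previous one, whose cells together generate the Borel $\sigma$-algebra. Let $k_n$ be the number of non-empty cells of $\mathcal P_n$. Such sequences always exist, even with $k_n\le\sqrt n$: take the partition generated by the first $\lfloor\frac12\log_2n\rfloor$ sets of a countable base of $E$.

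For a cell $A\in\mathcal P_n$ put

$$N_A=\sum_{i=1}^n\mathbf 1_{\{X_i\in A\}},\qquad S_A=\sum_{i=1}^nY_i\mathbf 1_{\{X_i\in A\}}.$$

The *histogram estimate* is given, for $x\in A$, by

$$\hat p_n(x)=\begin{cases}S_A/N_A,&\text{if }N_A>0,\\0,&\text{if }N_A=0.\end{cases} \tag{2}$$

Let $Q_m$ consist of the functions in $P_{\max}$ that are constant on each cell of $\mathcal P_m$ and whose values are multiples of $2^{-m}$. These sets are finite and increase with $m$. For $f\in P_{\max}$ define

$$d_m(f)=\min_{q\in Q_m}\|f-q\|.$$

Then $0\le d_{m+1}\le d_m\le1$, and the triangle inequality gives

$$d_m(f)\le\|f-g\|+d_m(g),\qquad f,g\in P_{\max}. \tag{3}$$

The next statement is standard. Appendix A recalls its proof.

*Lemma 1: For each $f\in P_{\max}$ we have $d_m(f)\to0$ as $m\to\infty$. The convergence is uniform on $P\subset P_{\max}$ if and only if $P$ is totally bounded in $L^1(E,\mu)$.*

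The statistical content of the paper lies in the following two bounds, proved in Appendix B. Here $\mathsf E_{1/2}$ corresponds to the constant function $1/2$, that is, to labels drawn by tossing a fair coin.

*Theorem 1: Let $p\in P_{\max}$ and $m,n\ge1$.*

*1. The histogram estimate* (2) *satisfies*

$$\mathsf E_p\|\hat p_n-p\|\le2d_n(p)+2\sqrt{k_n/n}. \tag{4}$$

*2. Every estimate $\hat p_n$ satisfies*

$$d_m(p)\le\mathsf E_p\|\hat p_n-p\|+2^n\,\mathsf E_{1/2}\,d_m(\hat p_n). \tag{5}$$

## III. Uniform Consistency

The last terms in (4) and (5) do not depend on $p$. The first of them tends to 0 as $n\to\infty$ if $k_n=o(n)$, and the second tends to 0 as $m\to\infty$ with $n$ fixed. Taking suprema over $P$ therefore gives the criterion; Appendix C writes this out.

*Theorem 2 ([1, Th. 4]): Let $\mu$ be any distribution on $E$ and let $\varnothing\ne P\subset P_{\max}$.*

*1. If $P$ is totally bounded in $L^1(E,\mu)$ and $k_n=o(n)$, then the histogram estimate* (2) *is $(\mu\times P)$-uniformly consistent.*

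*2. If some estimate is $(\mu\times P)$-uniformly consistent, then $P$ is totally bounded in $L^1(E,\mu)$.*

The same bounds describe what happens for other classes. (The rest of this Section is not needed for Theorem 2.) Put

$$\chi(P)=\lim_{m\to\infty}\sup_{p\in P}d_m(p).$$

By the argument in Appendix A, this is the infimum of those $r$ for which finitely many balls of radius $r$ cover $P$; the centers may be truncated so as to lie in $P_{\max}$. Thus $\chi(P)$ is the Hausdorff measure of noncompactness of $P$ [9]. Inequality (5) gives, for every estimate and every $n$,

$$\sup_{p\in P}\mathsf E_p\|\hat p_n-p\|\ge\chi(P), \tag{6}$$

while (4) gives, for the histogram with $k_n=o(n)$,

$$\limsup_{n\to\infty}\,\sup_{p\in P}\mathsf E_p\|\hat p_n-p\|\le2\chi(P). \tag{7}$$

Neither constant can be improved. Let $\mu$ be the Lebesgue measure on $E=[0;1)$, let $\mathcal P_n$ consist of $k_n=2^{\lfloor\frac12\log_2n\rfloor}$ equal intervals, and let $P$ be the class of indicators of Borel sets of measure $t$, where $0<t\le1/2$. Choose $p_n\in P$ equal to 1 on a fraction $t$ of each cell of $\mathcal P_n$. Every $q\in P_{\max}$ that is constant on these cells satisfies

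$$\|q-p_n\|=t+(1-2t)\int q\,\mathrm d\mu\ge t.$$

Hence $\chi(P)\ge t$. The zero estimate has error $t$ throughout $P$, so $\chi(P)=t$ and equality is attained in (6). Under $p_n$, the value of the histogram on each cell has mean $t(1-(1-1/k_n)^n)\to t$. Its mean error at $p_n$ therefore tends to $2(1-t)\chi(P)$, and $t$ may be arbitrarily small.

## IV. Conclusions and Discussion

Both parts of Theorem 2 come from comparing the estimation error with $d_m$.

For sufficiency, we never divide by a cell count or by the probability of a cell. Empty, sparse and null cells need no separate treatment, and there is no conditioning on the counts. The bound (4) is already uniform over totally bounded classes, so the conditional expectation operators and the subsequence argument of [1] are not needed either.

For necessity, the single inequality (5) replaces both the theorem of Yatracos and the packing argument. It shows that the sets $Q_m$, fixed in advance, are the required finite nets. No separated family, testing rule or conversion between packing and covering enters the proof. Packing arguments remain the appropriate tool for sample-size lower bounds within a totally bounded class, which Theorem 2 does not address.

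## Appendix A: Proof of Lemma 1

*Proof:* The sets that are unions of cells of some $\mathcal P_l$ form an algebra. The Borel sets that can be approximated in $\mu$-measure by members of this algebra form a $\sigma$-algebra containing all the cells, so every Borel set can be so approximated. Hence every simple function, and therefore every $f\in P_{\max}$, lies within any given $\varepsilon>0$ of a function $g$ that is constant on the cells of some $\mathcal P_l$. Truncating $g$ to $[0;1]$ and rounding its values gives $d_m(f)\le\varepsilon+2^{-m}$ for $m\ge l$. Thus $d_m(f)\to0$.

If $P$ is covered by the balls of radius $r$ around $f_1,\dots,f_s\in P_{\max}$, then by (3)

$$\sup_{p\in P}d_m(p)\le r+\max_{j\le s}d_m(f_j)\to r.$$

For totally bounded $P$ we may take $r$ arbitrarily small, so the convergence is uniform. The converse holds because each $Q_m$ is finite. ∎

## Appendix B: Proof of Theorem 1

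*Proof:* 1. Choose $q\in Q_n$ with $\|p-q\|=d_n(p)$. Let $c$ and $\hat c$ be the values of $q$ and $\hat p_n$ on a non-empty cell $A\in\mathcal P_n$. The equality $S_A=\hat cN_A$ holds whether or not $N_A=0$, and $|\hat c-c|\le1$. Therefore

$$n\mu(A)|\hat c-c|\le|n\mu(A)-N_A|+N_A|\hat c-c|=|n\mu(A)-N_A|+|S_A-cN_A|.$$

The variables $N_A$ and $S_A-cN_A=\sum_i(Y_i-c)\mathbf 1_{\{X_i\in A\}}$ have means $n\mu(A)$ and $n\int_A(p-q)\,\mathrm d\mu$. Each is a sum of $n$ independent terms bounded in absolute value by $\mathbf 1_{\{X_i\in A\}}$, so each has variance at most $n\mu(A)$. Using $\mathsf E|Z|\le|\mathsf EZ|+\sqrt{\mathsf{Var}\,Z}$ and dividing by $n$, we get

$$\mathsf E_p\int_A|\hat p_n-q|\,\mathrm d\mu\le\int_A|p-q|\,\mathrm d\mu+2\sqrt{\mu(A)/n}.$$

Now sum over the cells. Since $\sum_A\sqrt{\mu(A)}\le\sqrt{k_n}$ by the Cauchy–Schwarz inequality,

$$\mathsf E_p\|\hat p_n-p\|\le\|p-q\|+\mathsf E_p\|\hat p_n-q\|\le2d_n(p)+2\sqrt{k_n/n}.$$

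2. The points $X_1,\dots,X_n$ have the same law under $\mathsf P_p$ and $\mathsf P_{1/2}$. Given these points, each labeling has probability at most 1 under $\mathsf P_p$ and exactly $2^{-n}$ under $\mathsf P_{1/2}$. Hence $\mathsf E_pZ\le2^n\mathsf E_{1/2}Z$ for every non-negative measurable function $Z$ of the training set. This applies to $d_m(\hat p_n)$, which is a minimum of finitely many such functions. By (3),

$$d_m(p)\le\mathsf E_p\|\hat p_n-p\|+\mathsf E_p\,d_m(\hat p_n)\le\mathsf E_p\|\hat p_n-p\|+2^n\,\mathsf E_{1/2}\,d_m(\hat p_n).\qquad∎$$

## Appendix C: Proof of Theorem 2

*Proof:* 1. By Lemma 1 and the assumption $k_n=o(n)$, the right-hand side of (4) tends to 0 uniformly on $P$. This is (1).

2. Fix $n$. By Lemma 1, $d_m(\hat p_n)\to0$ as $m\to\infty$ for every training set, so $\mathsf E_{1/2}\,d_m(\hat p_n)\to0$ by bounded convergence. Taking the supremum over $P$ in (5) and letting $m\to\infty$ gives

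$$\lim_{m\to\infty}\sup_{p\in P}d_m(p)\le\sup_{p\in P}\mathsf E_p\|\hat p_n-p\|.$$

By (1), the right-hand side tends to 0 as $n\to\infty$. The left-hand side is therefore 0, and $P$ is totally bounded by Lemma 1. ∎
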